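# FROM MATCHED PERSISTENCE TO FLICKER NOISE: THE WORST RESIDUALS FOR SEQUENTIAL ERROR DETECTION

Claude

*Autonomous unpublished manuscript*

## Abstract

A verifier scores each step of a language model's solution, and a detector uses the scores to decide whether the reasoning is currently erroneous. For linear detectors, history is worthless when the scoring noise has the same correlations as the reasoning state. We ask which noise is worst when the detector is unrestricted. The state is a stationary binary Markov chain with correlation horizon $n$, a single score has quality $D$, and the residuals range over all stationary Gaussian processes of the given variance. As $n\to\infty$, there is a sharp threshold at $D=\pi^2/\log n$. Above it, one detector recovers the state under every residual covariance. Below it, some covariance reduces every detector to guessing. For the symmetric chain we determine the limiting worst-case error throughout the transition. At the threshold, only residuals with an asymptotically $1/f$ distribution of power can prevent recovery. At fixed $D$, the worst-case error is $n^{-1}\exp(\pi\sqrt{(\log n)/D})$ up to constant factors.

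## 1 Introduction

Earlier verifier scores carry evidence about the present, because a reasoning state tends to persist. They also carry noise that may persist. Anonymous (2027) analyzes this conflict for linear detectors and a binary Markov state with lag-$j$ correlation $\nu^j$. Proposition 1 of that paper shows that no linear use of history improves the signal-to-noise ratio exactly when the residual correlations also equal $\nu^j$. Noise that imitates the state is thus the worst noise for a linear detector.

The imitation extends only to second moments. A persistent binary state moves by rare jumps, while a Gaussian process with the same correlations moves by small increments. A nonlinear detector can look for the jumps. Noise must be rough to conceal a jump and persistent to defeat averaging, and it has only a fixed variance to spend on both. We ask *which residual covariance is worst for an unrestricted detector, and how informative must a score be to overcome it?*

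The answer involves all time scales. Let $n=1/(1-\nu)$. The worst residuals divide their variance evenly among the roughly $\log n$ scales between one step and $n$ steps. This is flicker, or $1/f$, noise. Even so, an observation quality of $(1+o(1))\pi^2/\log n$ suffices against every covariance. The detector adds scores after a candidate switch, subtracts scores before it, and reports the direction of the latest convincing switch.

1. **A sharp threshold and its profile.** Theorem 1 gives a necessary and sufficient condition for recovery under all covariances. For the symmetric chain it gives the limiting worst-case error at every observation quality.

2. **The worst spectrum.** Theorem 2 shows that flicker noise is necessary at the threshold. Proposition 1 shows that linear detectors are far from optimal and that geometric residuals are far from worst.

3. **The error at fixed quality.** Theorem 3 gives the worst-case error up to constants, with a detector that does not know the covariance.

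## 2 Related Work

**Filtering slow chains.** With independent residuals, the Bayes error of a slow chain was found by Khasminskii & Zeitouni (1996). In our notation it is $(2\pi_0\pi_1+o(1))(\log n)/(Dn)$ at fixed $D$. Pambukyan & Nersisyan (2026) compare sliding-window rules with this benchmark, and Chigansky (2005) treats weak signals for a fixed chain. Keshavarz et al. (2015) study a single change in a Gaussian process under regularity conditions on its covariance. We assume no mixing or spectral regularity.

**Least favourable spectra.** For a known signal and a bound on noise power, the worst spectrum is proportional to the modulus of the signal's Fourier transform (Zetterberg, 1962; see Kassam & Poor, 1985). We use this principle for the lower bound in Theorem 3. The quantity $\pi^{-1}\log m$ attached to a step is also classical. It is the growth of conjugate Fourier sums at a jump (Lukács, 1920), which is the idea behind our contrast. It is also the leading term of the factorization norm of the prefix-sum matrix, used in private counting (Mathias, 1993; Henzinger et al., 2025). These results concern a step at a specified location. Our threshold depends on the locations being unknown.

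**Detection across scales.** Arias-Castro et al. (2008) find the threshold for detecting a weak path in a tree, where evidence per level competes with entropy per level. The same competition occurs between our frequency bands. We use the truncated second-moment method for Gaussian multiplicative chaos (Berestycki, 2017). We also borrow from inhomogeneous branching random walks the idea that moving variance toward fine scales makes extremes behave independently (Fang & Zeitouni, 2012). We know of no earlier determination of the filtering error under the worst stationary covariance.

## 3 Model and Objective

**State and observations.** Let $(z_t)_{t\in\mathbb Z}$ be the stationary chain on $\{0,1\}$ that moves from 0 to 1 with probability $\lambda$ and from 1 to 0 with probability $\varepsilon$. Write

$$\nu=1-\lambda-\varepsilon,\qquad n=\frac1{1-\nu},\qquad \pi_1=n\lambda,\qquad \pi_0=n\varepsilon,\qquad \pi_*=\min\{\pi_0,\pi_1\}.$$

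Equivalently, at each time the state is *refreshed* with probability $1/n$ by an independent draw from $(\pi_0,\pi_1)$.

The scores are $X_t=D(2z_t-1)+\xi_t$. The residual $\xi$ is a centered stationary Gaussian process, independent of $z$, with variance $2D$ and arbitrary correlations $r_j$. We use the equivalent scores

$$Y_t=\frac{X_t+D}{\mu}=\mu z_t+\eta_t,\qquad \mu=\sqrt{2D},\qquad \operatorname{Var}\eta_t=1. \tag{1}$$

The spectral measure is the probability measure $F$ on $[0,\pi]$ with $r_j=\int\cos(j\omega)\,F(d\omega)$.

**Objective and asymptotics.** A detector $\hat z$ is any measurable function of $(Y_t)_{t\le0}$ with values in $\{0,1\}$. Define

$$\mathcal E(r)=\inf_{\hat z}\Pr(\hat z\ne z_0),\qquad \mathcal E^\star=\sup_r\mathcal E(r).$$

Randomization does not lower $\mathcal E(r)$, and ignoring the scores gives error $\pi_*$. All limits take $n\to\infty$ with $\pi_1\in(0,1)$ fixed. The quality $D$ may depend on $n$. Put

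$$\Lambda=\log n,\qquad a=\sqrt{2\Lambda},\qquad x=\frac{\sqrt{2D}}{\pi}\log n-\sqrt{2\log n}. \tag{2}$$

We write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$.

## 4 Worst-Case Residuals

### 4.1 A sharp threshold for recovery

**Theorem 1** (Worst-case error).

*(a) $\mathcal E^\star\to0$ if and only if $x\to+\infty$. In that case a detector depending only on $n$ has vanishing error, uniformly over $r$.*

*(b) If $x\to-\infty$, then $\mathcal E^\star\to\pi_*$.*

*(c) If $\lambda=\varepsilon$, then uniformly over $D>0$,*

$$\mathcal E^\star=\frac{\bar\Phi(x)}{1+\bar\Phi(x)}+o(1). \tag{3}$$

In particular, at $D=c/\log n$ the worst-case error tends to zero for $c>\pi^2$ and to the guessing error for $c<\pi^2$. For the symmetric chain at $c=\pi^2$, it tends to $1/3$.

**Proof mechanism.** To test for a switch $j$ steps ago, use the signed harmonic contrast

$$U_j=\frac1\pi\sum_{k=1}^m\Big(\frac1{k-1/2}-\frac1m\Big)(Y_{k-j}-Y_{1-k-j}). \tag{4}$$

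Its frequency response is bounded by one, so its noise variance is at most one for every $r$. An isolated switch shifts it by about $(\mu/\pi)\log m$. Searching $n$ locations requires threshold $a$. With $m$ slightly below $n$, a switch is therefore missed with probability about $q=\bar\Phi(x)$ when the variance is one. The last detected switch points the wrong way when an odd number of later switches are missed. For independent misses this has probability $q/(1+q)$. Appendices A and B give the upper bounds, including the treatment of dependent misses.

For the converse, we construct residuals under which the whole score history can be simulated, with vanishing error, from a record that omits each switch independently with probability $q$. Their spectrum is $1/f$ with a slight tilt, plus a component with the matched correlations $\nu^{|j|}$. Appendix C gives the construction.

### 4.2 Which residuals prevent recovery?

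**Theorem 2** (Flicker noise is necessary). *Suppose $D\log n\to\pi^2$ and $\liminf\mathcal E(r^{(n)})>0$. Then the spectral measures satisfy*

$$F_n([n^{-u},\pi])\longrightarrow u\qquad\text{for every }u\in(0,1).$$

Thus the variance must be asymptotically uniform in log-frequency. If one range of scales has too little, the detector gives that range more weight and succeeds. Linear detectors and geometric residuals both behave quite differently.

**Proposition 1** (Linear detectors and geometric residuals).

*(a) If $r_j=\nu^{|j|}$, every rule that thresholds a stable causal linear score has error at least $\frac12\pi_*\bar\Phi(2\sqrt D)$.*

*(b) If $D\sqrt n/\log n\to\infty$, then $\mathcal E(r)\to0$ uniformly over $r_j=\alpha^{|j|}$, $0\le\alpha<1$.*

Linear rules therefore need $D\to\infty$ to succeed under all covariances. Geometric residuals can be overcome at a quality polynomially smaller than $\pi^2/\log n$.

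### 4.3 The error at fixed observation quality

**Theorem 3** (Worst-case rate). *Fix $D>0$. There are constants $0<c<C$, depending only on $D$ and $\pi_1$, such that for large $n$,*

$$\frac cn\,e^{\pi\sqrt{(\log n)/D}}\ \le\ \mathcal E^\star\ \le\ \inf_{\hat z}\sup_r\Pr(\hat z\ne z_0)\ \le\ \frac Cn\,e^{\pi\sqrt{(\log n)/D}}.$$

The exponential factor is the age $m$ at which $(\mu/\pi)\log m$ reaches $a$. Younger switches can be concealed and older ones cannot. Under white noise the corresponding age is $(\log n)/D$. Worst-case dependence makes it larger than every power of $\log n$ but smaller than every power of $n$. Appendix D gives the proof.

## 5 Discussion and Conclusion

At fixed quality, no stationary Gaussian residual can make history worthless for a sufficiently persistent state. The residuals that come closest are spread over many time scales. The slowly decaying correlations measured by Anonymous (2027) suggest that this case deserves attention. Their values $0.469$, $0.403$ and $0.330$ at lags 1, 2 and 5 are nearly linear in log-lag, as for flicker noise. Three lags do not identify a spectrum, however, and our asymptotic results make no quantitative claim about short reasoning traces.

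A distributional assumption is needed. If $D\le2$, a non-Gaussian residual may contain $\mu(z'_t-\pi_1)$ for an independent copy $z'$ of the chain. Then $z$ and $z'$ are exchangeable given the scores, and the error is at least $\pi_0\pi_1$. We leave open the exact transition profile for asymmetric chains and the leading constant in Theorem 3.

## References

Anonymous. From smoothing to noise cancellation: Memory in sequential error detection. Submission to ICLR, 2027.

E. Arias-Castro, E. J. Candès, H. Helgason, and O. Zeitouni. Searching for a trail of evidence in a maze. *Annals of Statistics*, 36(4):1726–1757, 2008.

N. Berestycki. An elementary approach to Gaussian multiplicative chaos. *Electronic Communications in Probability*, 22, 2017.

P. Chigansky. On filtering of Markov chains in strong noise, 2005. arXiv:math/0508446.

M. Fang and O. Zeitouni. Branching random walks in time inhomogeneous environments. *Electronic Journal of Probability*, 17, 2012.

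H. Gebelein. Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *Zeitschrift für Angewandte Mathematik und Mechanik*, 21:364–379, 1941.

M. Henzinger, N. P. Kalinin, and J. Upadhyay. Normalized square root: Sharper matrix factorization bounds for differentially private continual counting, 2025. arXiv:2509.14334.

S. A. Kassam and H. V. Poor. Robust techniques for signal processing: A survey. *Proceedings of the IEEE*, 73(3):433–481, 1985.

H. Keshavarz, C. Scott, and X. Nguyen. Optimal change point detection in Gaussian processes, 2015. arXiv:1506.01338.

R. Khasminskii and O. Zeitouni. Asymptotic filtering for finite state Markov chains. *Stochastic Processes and their Applications*, 63:1–10, 1996.

F. Lukács. Über die Bestimmung des Sprunges einer Funktion aus ihrer Fourierreihe. *Journal für die reine und angewandte Mathematik*, 150:107–112, 1920.

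R. Mathias. The Hadamard operator norm of a circulant and applications. *SIAM Journal on Matrix Analysis and Applications*, 14(4), 1993.

A. Pambukyan and H. Nersisyan. Sliding-window detection of hidden regimes under stochastic switching, 2026. arXiv:2611.34905.

L. H. Zetterberg. Signal detection under noise interference in a game situation. *IRE Transactions on Information Theory*, 8(5), 1962.

## A Scanning for the last switch

### A.1 Contrasts and harmonic weights

Let $J_1<J_2<\cdots$ be the ages $j\ge1$ with $z_{1-j}\ne z_{-j}$, and let $\sigma_i=z_{1-J_i}-z_{-J_i}$. The signs alternate, and $z_0=1$ exactly when $\sigma_1=1$. By reversibility, the conditional probability of a switch at each age, given the more recent states, lies in $[\pi_*/n,1/n]$.

For weights $w_1,\dots,w_m$ and $j\ge m$, define

$$U_j=\sum_{k=1}^m w_k(Y_{k-j}-Y_{1-k-j})=\mu\sum_i\sigma_i\Psi(|j-J_i|)+N_j,\qquad \Psi(d)=\sum_{k>d}w_k. \tag{5}$$

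The identity holds because the $k$th difference spans exactly the switches with $|j-J_i|<k$. Note that $\Psi(d)=0$ for $d\ge m$. The noise $N_j$ is defined for all $j\in\mathbb Z$. It is stationary, Gaussian and independent of $z$, with

$$\operatorname{Cov}(N_j,N_{j+d})=\int H(\omega)^2\cos(\omega d)\,F(d\omega),\qquad H(\omega)=2\sum_k w_k\sin\big((k-\tfrac12)\omega\big).$$

Given a measurable $\phi:[0,\pi]\to[0,1]$, extend it to be symmetric about $\pi$, odd, and $4\pi$-periodic. Its Fourier series contains only the functions $\sin((k-\frac12)\omega)$. The weights

$$w_k=\frac1\pi\Big(1-\frac{k-1/2}{m}\Big)\int_0^\pi\phi(\omega)\sin\big((k-\tfrac12)\omega\big)\,d\omega \tag{6}$$

make $H$ its Fejér mean of order $2m$. So $H$ is an average of translates of the extension, under a probability kernel with mass at most $C/(m\theta)$ beyond distance $\theta$. In particular $|H|\le1$.

The choice $\phi=1$ gives the weights in (4). Denote them by $w^{(m)}$, with associated functions $\Psi_m$ and $H_m$.

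**Lemma 1** (Harmonic weights). *The weights $w^{(m)}$ are positive and decreasing, and $\log m\le\pi\Psi_m(0)\le\log m+2$. For $0<\omega\le\pi$,*

$$|H_m(\omega)|\le\min\{1,m\omega\},\qquad 1-H_m(\omega)\le C/(m\omega).$$

*Proof.* The sum $\sum_{k\le m}(k-\frac12)^{-1}$ lies between $1+\log m$ and $3+\log m$. The bound $m\omega$ follows from $|\sin t|\le|t|$. The other bounds follow from the Fejér representation, since the extension of $\phi$ equals one on $(0,2\pi)$. □

### A.2 The scan

The *scan with threshold $h$* finds the smallest $j\ge m$ with $|U_j|>h$, called an alarm. It reports 1 if $U_j>0$, and reports 0 otherwise or if there is no alarm.

**Lemma 2** (Consistency). *Suppose $m=o(n)$, $\operatorname{Var}N_j\le v$, and $\mu\Psi(d)\ge-\kappa$ for all $d$. If*

$$\Delta:=\frac{\mu\Psi(0)-\kappa}{\sqrt v}-a\to\infty,$$

*then the scan with threshold $\kappa+a\sqrt v$ has vanishing error.*

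*Proof.* Except with probability $2m/n$, both $J_1\ge m$ and $J_2-J_1\ge m$. Then only the first switch contributes to (5) for $j\le J_1$. At each such $j$, an alarm of the wrong sign has probability at most $\bar\Phi(a)$. At $j=J_1$, an alarm of the right sign fails with probability at most $\bar\Phi(\Delta)$. Since $\mathbb EJ_1\le n/\pi_*$ and $n\bar\Phi(a)\le1/a$, the error is at most $2m/n+1/(\pi_*a)+\bar\Phi(\Delta)$. □

**Sufficiency in Theorem 1(a).** Use $w^{(m)}$ with $m=\lceil n/\Lambda\rceil$, $v=1$ and $\kappa=0$. Lemma 1 gives $\mu\Psi_m(0)\ge(a+x)(1-\Lambda^{-1}\log\Lambda)$. Hence $\Delta\to\infty$ when $x\to\infty$. The detector depends only on $n$, and its error bound does not involve $r$. □

### A.3 Proof of Theorem 2

Let $\varphi_n$ be the image of $F_n$ under the map $\omega\mapsto\Lambda^{-1}\log(1/\omega)$, clipped to $[0,1]$. Take a subsequential weak limit $\varphi$ and a continuity point $u\in(0,1)$. Put $\beta=\varphi([0,u])$. It suffices to show that $\beta=u$.

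Let $m=\lceil n/\Lambda\rceil$ and $\ell=\lceil n^u\rceil$. For fixed $|t|<1$, use the weights $w^{(m)}+tw^{(\ell)}$, padding with zeros. They are nonnegative because $0\le w^{(\ell)}\le w^{(m)}$. Since $D\Lambda\to\pi^2$, they have $\mu\Psi(0)=(1+tu+o(1))a$.

Fix $\theta>0$. By Lemma 1, $H\to1+t$ uniformly on $\omega\ge n^{-u+\theta}$, and $|H|\le1+o(1)$ on $\omega\le n^{-u-\theta}$. Also $|H|\le2$ everywhere. Letting $\theta\downarrow0$ gives

$$\limsup\operatorname{Var}N_j\le v_0:=(1+t)^2\beta+1-\beta.$$

Now $(1+tu)^2-v_0=2t(u-\beta)+O(t^2)$. If $\beta\ne u$, we can choose $t$ and then $v$ with $v_0<v<(1+tu)^2$. Lemma 2 gives vanishing error along the subsequence, a contradiction. □

### A.4 Proof of Proposition 1

(a) A constant rule has error at least $\pi_*$. Otherwise, scale the score so that its noise has variance one. Because the correlations match, its signal part $s$ has variance $\mu^2\pi_0\pi_1$. Chebyshev's inequality gives $\Pr(|s-\mathbb Es|>2\sqrt D)\le\pi_*/2$. Suppose the threshold is at least $\mathbb Es$. The rule then errs when $z_0=1$, $s\le\mathbb Es+2\sqrt D$, and the noise is below $-2\sqrt D$. This has probability at least $\frac12\pi_*\bar\Phi(2\sqrt D)$. The other case is symmetric.

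(b) The single weight $w_1=1$ has noise variance $2(1-\alpha)$. The constant weights $w_k=1/m$ give the difference of two nonnegatively correlated block means, with variance at most $4/(m(1-\alpha))$. Both choices have $\Psi(0)=1$, and one has variance at most $\sqrt{8/m}$. Choose $m=o(n)$ with $D\sqrt m/\Lambda\to\infty$ and apply Lemma 2. □

## B The upper bound inside the transition

**Proposition 2** (Upper profile). *If $\lambda=\varepsilon$ and $x\to x_0\in\mathbb R$, then $\limsup\mathcal E^\star\le q/(1+q)$, where $q=\bar\Phi(x_0)$.*

*Proof.* Take any sequence of spectral measures $F_n$ and set $m=\lceil n/\Lambda\rceil$. Here $\mu=O(\Lambda^{-1/2})$, so $\mu\Psi_m(0)=a+x_0+o(1)$. Let $\chi_n$ be the largest mass that $F_n$ gives to a closed interval of length $1/m$. Passing to a subsequence, assume $\chi_n\to\chi$.

**A concentrated spectrum.** Suppose $\chi>0$, and let $I$ be a maximizing interval. In (6), take $\phi$ to be zero within distance $C_0/m$ of $I$ and one elsewhere. For a large absolute constant $C_0$, the Fejér representation gives $|H|\le1/2$ on $I$. The noise variance is then at most $1-3\chi_n/4$. Each weight differs from $w_k^{(m)}$ by $O(1/m)$, so $\Psi=\Psi_m+O(1)$ uniformly. Lemma 2 applies with $\kappa=O(\mu)$, and the error tends to zero.

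**A diffuse spectrum.** Suppose $\chi=0$. Use $w^{(m)}$ and threshold $a$. Add independent white Gaussian noise to $U_j$ so that $\operatorname{Var}N_j=1$.

For $d\ne0$, the covariance of $N$ is $\gamma(d)=\int e^{i\omega d}\,G(d\omega)$, where $G$ is the symmetrization of $H_m^2F_n$ on the circle. This measure has total mass at most one, and mass at most $\chi_n$ on each arc of length $1/m$. For integers $T\ge m$,

$$\frac1T\sum_{0<|d|<T}\Big(1-\frac{|d|}T\Big)\gamma(d)^2\le\iint\min\Big\{1,\frac{\pi^2}{T^2|\omega-\omega'|^2}\Big\}\,G(d\omega)G(d\omega')\le C\chi_n,$$

by the usual bound on the Fejér kernel, with distance measured on the circle. Square-integrable functions of two jointly Gaussian variables have absolute correlation at most that of the variables (Gebelein, 1941). By Cauchy–Schwarz, the fraction of $T$ consecutive indices at which $N_j$ lies in a given half-line therefore has variance at most $1/m+C\sqrt{\chi_n}=o(1)$.

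Define the events

$$C_i=\{\sigma_iN_{J_i}+\mu\Psi_m(0)\le a\},\qquad M_i=\{\sigma_iN_{J_i+d}+\mu\Psi_m(|d|)>a\text{ for some }|d|<m\}.$$

Then $M_i^c\subseteq C_i$. Let $\mathcal G_i$ be generated by $z_0$, the process $N$, and all $J_l$ with $l\ne i$. The gaps between switches are independent with a common geometric law. Given $\mathcal G_i$, the age $J_i$ is thus uniform strictly between $J_{i-1}$ and $J_{i+1}$, where $J_0=0$. This interval is independent of $N$ and contains at least $m$ points with probability $1-o(1)$. The variance bound gives

$$\Pr(C_i\mid\mathcal G_i)\to q\quad\text{in }L^1. \tag{7}$$

Since $C_l\in\mathcal G_i$ for $l\ne i$, repeated use of (7) gives $\Pr(M_1^c\cap\dots\cap M_k^c)\le q^k+o(1)$ for each fixed $k$. In particular, some $M_l$ occurs with probability $1-o(1)$.

Let $A_i$ be the event that a smallest $l\ge i$ with $M_l$ exists and that $l-i$ is even. Stationarity and sign symmetry of $N$, together with independence of the gaps, give $\Pr(A_1)=\Pr(A_2)$. If some $M_l$ occurs and $A_1$ fails, then $C_1\cap A_2$ occurs. Since $A_2\in\mathcal G_1$, equation (7) yields

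$$1-\Pr(A_1)\le q\Pr(A_1)+o(1),\qquad\text{so}\qquad \Pr(A_1)\ge\frac1{1+q}-o(1).$$

It remains to relate $A_1$ to the scan. Fix $k$. With probability $1-o(1)$, the gaps $J_i-J_{i-1}$ are at least $2m$ for $i\le k+1$, and $|N_j|\le a$ for $1\le j\le J_{k+1}$. On this event, an alarm at $j<J_k+m$ lies at distance less than $m$ from some $J_i$ and has sign $\sigma_i$. Such an alarm exists exactly when $M_i$ occurs. The scan is therefore correct on $A_1\cap(M_1\cup\dots\cup M_k)$. Its error is at most $q/(1+q)+q^k+o(1)$. Let $k\to\infty$. □

## C Concealing switches

### C.1 Gaussian shifts

Write $\hat u(\omega)=\sum_tu_te^{i\omega t}$. A spectral density $f$ corresponds to variance $(2\pi)^{-1}\int_{-\pi}^\pi f$. Put

$$\|u\|_f^2=\frac1{2\pi}\int_{-\pi}^\pi\frac{|\hat u|^2}{f}.$$

Let $W$ be standard Gaussian white noise on $\mathbb Z$. For real $\psi,p\in\ell^2$, the process $\psi*W$ has spectral density $|\hat\psi|^2$, and $\psi*p+\psi*W$ is a fixed measurable function of $p+W$. Taking $\hat\psi=\sqrt f$ reduces a shift $u$ of Gaussian noise with density $f$ to a shift of white noise of norm $\|u\|_f$. Consequently:

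- the shift changes the law by at most $\|u\|_f$ in total variation;
- a test for the shift with level $\beta$ has power at most $\Phi(\Phi^{-1}(\beta)+\|u\|_f)$.

Only times $t\le0$ are observed, so we may continue a step arbitrarily afterward. For $\tau\le0$ and $1/2\le\rho<1$, let $s_\tau(t)=\mathbf 1\{t\ge\tau\}\rho^{\max(t,0)}$. Then

$$\hat s_\tau(\omega)=\frac{e^{i\omega\tau}}{1-e^{i\omega}}-\frac{(1-\rho)e^{i\omega}}{(1-\rho e^{i\omega})(1-e^{i\omega})},\qquad |\hat s_\tau|\le|\tau|+\frac1{1-\rho}. \tag{8}$$

The second fraction has modulus at most $C\min\{1/|\omega|,(1-\rho)/\omega^2\}$.

### C.2 The thinned record

Fix $q\in(0,1)$ and hide each switch independently with probability $q$. Show an observer the path up to and including the latest switch that is not hidden. Let $\mathcal T_n(q)$ be this observer's Bayes error for $z_0$.

**Lemma 3** (Error from a thinned record). *We have $\liminf_n\mathcal T_n(q)>0$ and $\lim_{q\uparrow1}\liminf_n\mathcal T_n(q)=\pi_*$. If $\lambda=\varepsilon$, then $\mathcal T_n(q)=q/(1+q)$.*

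*Proof.* Let $n\le j\le2n$, and consider a visible switch into state 0 at age $j$. It may be followed by no switch, or by exactly one switch, which is hidden. Each joint event has probability at least $c/n$, with $c=c(q,\pi_1)>0$. They give the same conditional law of the record and opposite values of $z_0$. Summing over $j$ proves the first claim.

Let $T=\lceil Kn\rceil$. Except with probability $(1-q)(K+1)$, no visible switch occurs in the last $T$ steps. The record is then determined by the history up to time $-T$. Any function of that history errs with probability at least $(1-\nu^T)\pi_*$, because a refresh makes $z_0$ independent of it. Hence $\mathcal T_n(q)\ge(1-e^{-K})\pi_*-(1-q)(K+1)$, which proves the second claim.

In the symmetric case, given the record, the later steps flip independently with probability $\lambda q/(1-\lambda+\lambda q)<1/2$. The Bayes rule thus reports the last visible state. Its error is $\sum_{k\text{ odd}}q^k(1-q)=q/(1+q)$. □

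**Proposition 3** (Reduction to thinning). *If $\limsup x<y\in\mathbb R$ and $q=\bar\Phi(y)$, then $\mathcal E^\star\ge\mathcal T_n(q)-o(1)$.*

Sections C.3–C.5 prove this proposition.

### C.3 The residual process

Let $L=\lfloor\Lambda-\frac14\log\Lambda\rfloor$ and $m=e^L$, so that $n/m\asymp\Lambda^{1/4}$. Define the bands $I_k=(\pi e^{k-1}/m,\pi e^k/m]$ for $1\le k\le L$. Set

$$g_k=yk\sqrt{2/L}-\tfrac13\big(k^{2/3}-kL^{-1/3}\big),\qquad \vartheta_k=1+g_k-g_{k-1}.$$

Then $g_0=0$ and $g_L=y\sqrt{2L}$. For large $n$, $\vartheta_k\in[1/2,2]$ and $\sum_k(\vartheta_k-1)^2=O(L^{1/3})$. Hence $\sum_k\vartheta_k^{-1}=L-y\sqrt{2L}+O(L^{1/3})$.

Define real sequences $p,\psi\in\ell^2$ by

$$\hat p(\omega)=\sqrt{\frac{2\pi\vartheta_k}{|\omega|}},\qquad \hat\psi(\omega)=\frac{\mu}{(1-e^{i\omega})\hat p(\omega)}\qquad(|\omega|\in I_k),$$

with both transforms zero for $|\omega|\le\pi/m$. Choose $y'<y$ with $x\le y'$ for large $n$. By (2), $\mu^2/(2\pi^2)\le\Lambda^{-1}(1+y'/a)^2$. Since $\omega/|1-e^{i\omega}|^2=1/\omega+O(\omega)$,

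$$\|\psi\|_2^2=\frac{\mu^2}{2\pi^2}\Big(\sum_k\vartheta_k^{-1}+O(1)\Big)\le1-\frac{2(y-y')}a+O(\Lambda^{-2/3}).$$

Thus $\delta:=1-\|\psi\|_2^2\ge c\Lambda^{-1/2}$. Our residual is

$$\eta=\psi*W+\eta',$$

where $\eta'$ is an independent Gaussian process with covariance $\delta\nu^{|j|}$. It is stationary with variance one.

Let $p_\tau=p(\cdot-\tau)$. Take $\rho=\nu$ in (8), and split a step as

$$\mu s_\tau=\psi*p_\tau+\mu u_\tau.$$

Suppose $|\tau|\le Kn$ with $K$ fixed. By (8), $|\hat u_\tau|\le C_K\min\{n,1/|\omega|\}$ for $|\omega|\le\pi/m$, and $|\hat u_\tau|\le C/(n\omega^2)$ elsewhere. The spectral density $f'$ of $\eta'$ satisfies $1/f'\le\delta^{-1}(n^{-1}+n\omega^2)$. Integration gives

$$\|\mu u_\tau\|_{f'}^2=O_K\Big(\frac{\mu^2n}{\delta m}\Big)=O_K(\Lambda^{-1/4}). \tag{9}$$

So $\eta'$ conceals the slow part of a step. It remains to conceal $p_\tau$ in white noise.

### C.4 One switch at a random time

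Let $P_0$ be the law of $W$.

**Lemma 4** (Partial concealment). *Let $\tau$ be uniform on an interval of $M\asymp n$ integers. There is a probability measure $Q$ such that the law of $W+p_\tau$ is within $o(1)$ of $qP_0+(1-q)Q$ in total variation. The same holds for $W-p_\tau$.*

*Proof.* The second statement follows from the first by reflection. Let $p_\tau^k$ be the part of $p_\tau$ in the bands $\pm I_k$. Parts in different bands are orthogonal, and $\|p_\tau^k\|_2^2=2\vartheta_k$. For $d=|\tau-\tau'|\ge1$, integration by parts gives

$$\gamma_k(d):=\langle p_\tau^k,p_{\tau'}^k\rangle=2\vartheta_k\int_{I_k}\frac{\cos(\omega d)}\omega\,d\omega,\qquad |\gamma_k(d)|\le\frac{Cme^{-k}}d. \tag{10}$$

For an observed sequence $V$, put $\ell_{\tau,k}=\langle p_\tau^k,V\rangle-\vartheta_k$. For fixed $\tau$, the law $P^\tau$ of $W+p_\tau$ has density $\mathcal L_\tau=\exp\sum_k\ell_{\tau,k}$ with respect to $P_0$. Let $A=\frac12\log(n/m)$, so that $A\to\infty$ and $A=O(\log L)$. Define

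$$Z_k=\sum_{i\le k}(\ell_{\tau,i}-1),\qquad G_\tau=\{Z_k\le A-2\log k\text{ for all }1\le k\le L\}.$$

**The probability of $G_\tau$.** We show that $q_n:=P^\tau(G_\tau)\to q$. Under $P^\tau$, we can write $Z_k=g_k+B(v_k)$, where $B$ is standard Brownian motion and $v_k=2(k+g_k)\le4k$. Since $Z_L/\sqrt{2L}$ converges in law to $\mathcal N(y,1)$, the constraint at $k=L$ gives $\limsup q_n\le q$.

Fix $\theta\in(0,1)$. For large $n$ and $k\le(1-\theta)L$, we have $g_k\le-\theta k^{2/3}/10$. By the law of the iterated logarithm,

$$\sup_{k\ge1}\Big(\max_{t\le4k}B(t)-\theta k^{2/3}/10+2\log k\Big)<\infty\quad\text{almost surely}.$$

Since $A\to\infty$, all constraints with $k\le(1-\theta)L$ hold with probability $1-o(1)$.

For $k>(1-\theta)L$, we have $g_k\le g_L+|y|\theta\sqrt{2L}$ and $v_L-v_k\le4\theta L$. The maximum of $(Z_k-Z_L)/\sqrt L$ over these $k$ is thus stochastically at most $\sqrt2|y|\theta+2\sqrt\theta\,|\mathcal N(0,1)|$. For large $n$, their constraints hold if this maximum is at most $\theta^{1/4}/2$ and $Z_L\le-\theta^{1/4}\sqrt L$. Letting $n\to\infty$ and then $\theta\downarrow0$ gives $\liminf q_n\ge q$.

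**Close pairs.** Let $\Gamma(d)=\mathbb E_0[\mathcal L_\tau\mathbf 1_{G_\tau}\mathcal L_{\tau'}\mathbf 1_{G_{\tau'}}]$. For $1\le d<m$, choose $k$ with $me^{-k}\le d<me^{1-k}$. For $d=0$, take $k=L$. On $G_\tau$, the first $k$ factors of $\mathcal L_\tau$ have product at most $e^{A+k}k^{-2}$. Therefore, by (10),

$$\Gamma(d)\le\frac{e^{A+k}}{k^2}\,\mathbb E_0\Big[\mathcal L_{\tau'}\exp\sum_{i>k}\ell_{\tau,i}\Big]=\frac{e^{A+k}}{k^2}\exp\sum_{i>k}\gamma_i(d)\le\frac{Ce^{A+k}}{k^2}.$$

Each $k$ accounts for $O(me^{-k})$ distances. Hence $\sum_{d<m}\Gamma(d)\le Cme^A=o(M)$.

**Distant pairs.** For $d\ge m$, the quantity $\Gamma(d)$ equals $\exp\sum_k\gamma_k(d)=1+O(m/d)$ times the probability of $G_\tau\cap G_{\tau'}$ under the law of $W+p_\tau+p_{\tau'}$. Under that law, the pairs $(\ell_{\tau,k},\ell_{\tau',k})$ are independent over $k$. Each is Gaussian, with means $\vartheta_k+\gamma_k$, variances $2\vartheta_k$ and covariance $\gamma_k$.

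Setting every $\gamma_k$ to zero would make this probability $q_n^2$. Once $d/m$ exceeds an absolute constant, the Kullback–Leibler divergence between the two laws is $O(\sum_k\gamma_k^2)=O(m^2/d^2)$. Pinsker's inequality gives $\Gamma(d)=q_n^2+O(m/d)$. For bounded $d/m$, this estimate is immediate.

**Conclusion.** Let $\widetilde{\mathcal L}=M^{-1}\sum_\tau\mathcal L_\tau\mathbf 1_{G_\tau}$. Its $P_0$-mean is $q_n$, and its second moment is at most

$$q_n^2+O\Big(\frac mM\Big(e^A+\log\frac Mm\Big)\Big)=q_n^2+o(1).$$

Hence $\widetilde{\mathcal L}\to q$ in $L^1(P_0)$. The law of $W+p_\tau$ with random $\tau$ is $\widetilde{\mathcal L}P_0$ plus a positive measure of mass $1-q_n$. Normalize that measure to obtain $Q$. □

### C.5 The whole path

Fix $K>0$ and an integer $R$. Put $M=\lfloor Kn/R\rfloor$, and divide the window $-RM<t\le0$ into $R$ blocks of length $M$. Let $\mathcal A$ be the event that no block contains two refreshes. Then $\Pr(\mathcal A^c)\le K^2/R$.

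Condition on $\mathcal A$, on the old path $(z_t)_{t\le-RM}$, on which blocks contain a refresh, and on the values drawn. These data determine $z_0$, the number $k\le R$ of switches in the window, and their blocks and signs. The switch times $\tau_i=1-J_i$ remain independent and uniform in their blocks. For $t\le0$,

$$Y_t=\mu z_{\min(t,-RM)}+(\psi*V)_t+V'_t,\qquad V=W+\sum_{i\le k}\sigma_ip_{\tau_i},\qquad V'=\eta'+\mu\sum_{i\le k}\sigma_iu_{\tau_i}.$$

Given the path and $V$, the law of $V'$ is within $o(1)$ of the law of $\eta'$, by (9). We may therefore replace $V'$ by an independent copy of $\eta'$.

Let $\Pi_i$ be the conditional law of $\sigma_ip_{\tau_i}$. The law of $V$ is the convolution $P_0*\Pi_1*\dots*\Pi_k$. By Lemma 4, $P_0*\Pi_i$ is within $o(1)$ of $qP_0+(1-q)Q_i$, where $Q_i$ depends only on the block and sign of that switch. Apply this for $i=1,\dots,k$ in turn. Convolution contracts total variation, so the law of $V$ is within $o(1)$ of

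$$q^kP_0+\sum_{i=1}^kq^{i-1}(1-q)\,Q_i*\Pi_{i+1}*\dots*\Pi_k. \tag{11}$$

In the thinned record, the latest visible switch is the $i$th with probability $q^{i-1}(1-q)$. The observer then knows the old path and the blocks and signs of switches $i,\dots,k$. Without knowing $i$, the observer can sample $V$ from the corresponding term of (11), form the simulated scores, and apply the Bayes detector for $\eta$.

The term $q^kP_0$ corresponds to having no visible switch in the window. That event has probability at most $e^{-(1-q)\pi_*K}+o(1)$. Therefore

$$\mathcal T_n(q)\le\mathcal E^\star+K^2/R+e^{-(1-q)\pi_*K}+o(1).$$

Let $n$, then $R$, then $K$ tend to infinity. This proves Proposition 3. □

### C.6 Proof of Theorem 1

Sufficiency in (a) was proved in Section A.2. If $x$ does not tend to $+\infty$, it is bounded above along a subsequence. Proposition 3 and Lemma 3 keep $\mathcal E^\star$ away from zero there, which proves necessity.

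If $x\to-\infty$, Proposition 3 holds for every $y$. Letting $y\to-\infty$ and using Lemma 3 proves (b).

For (c), it suffices to consider sequences with $x\to x_0\in[-\infty,\infty]$. Parts (a) and (b) cover the infinite limits. For finite $x_0$, Proposition 2 gives the upper bound. Proposition 3 and Lemma 3 give the lower bound as $y\downarrow x_0$. □

## D Proof of the fixed-quality rate

Put $m_0=e^{\pi a/\mu}=\exp(\pi\sqrt{\Lambda/D})$. Constants may depend on $D$ and $\pi_1$. The middle inequality of Theorem 3 is immediate.

### D.1 Lower bound

Let $m=\lfloor e^{-K}m_0\rfloor$ for a constant $K$ to be chosen, and take $\rho=1-1/m$ in (8). For $-m<\tau\le0$,

$$|\hat s_\tau(\omega)|\le\Theta(\omega):=\min\Big\{2m,\ \frac1{|1-e^{i\omega}|}+\frac C{m\omega^2}\Big\},\qquad \bar\Theta:=\frac1{2\pi}\int_{-\pi}^\pi\Theta\le\frac{\log m}\pi+C'.$$

Choose the spectral density $f=\Theta/\bar\Theta$, which has variance one. Then

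$$\|\mu s_\tau\|_f\le\mu\bar\Theta\le a-\mu K/\pi+\mu C'.$$

Also,

$$\Phi^{-1}(m/n)\le\Phi^{-1}(m_0/n)=-\sqrt{2\log(n/m_0)}+o(1)=-a+\pi/\mu+o(1).$$

Choose $K$ so large that $\Phi^{-1}(m/n)+\|\mu s_\tau\|_f\le0$ for large $n$.

Condition on any path up to time $-m$ with $z_{-m}=0$. Its constant continuation has probability at least $1/2$. Each of the $m$ continuations with exactly one switch has probability at least $\lambda/2$.

If a detector reports 1 with probability at least $m/n$ under the constant continuation, its conditional error is at least $m/(2n)$. Otherwise, by Section C.1, it reports 1 with probability at most $1/2$ under each one-switch continuation. Its conditional error is then at least $m\lambda/4$. Averaging gives $\mathcal E^\star\ge\pi_0\pi_1m/(4n)$. □

### D.2 Upper bound

Let $M=\lfloor\sqrt n\rfloor$. The detector has two stages, neither of which uses $r$.

1. For $m_0\le j\le M$, compute $U_j$ with weights $w^{(j)}$. Raise an alarm if $|U_j|>a+b_j$, where $b_j=\frac\mu{2\pi}\log(j/m_0)$. If there is an alarm, report the direction of the most recent one.
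2. Otherwise, run three scans with weights $w^{(M)}$ and thresholds $6a$, $12a$ and $18a$. Report their majority.

**Recent switches.** Discard the events $J_1<m_0$ and $J_2<2M$, whose total probability is at most $(m_0+4)/n$. Only the first switch then affects stage 1. Comparison with an integral gives

$$\Sigma:=\sum_{j\ge m_0}e^{-b_j^2/2}\le1+m_0\int_0^\infty e^{u-\mu^2u^2/(8\pi^2)}\,du=O(m_0).$$

An alarm of the wrong sign has probability at most $\sum_j\bar\Phi(a+b_j)\le\Sigma/n$. If $J_1=j\le M$, the mean of $\sigma_1U_j$ is at least $(\mu/\pi)\log j=a+2b_j$. The probability that $J_1\le M$ and stage 1 raises no alarm is therefore at most $n^{-1}\sum_j\bar\Phi(b_j)\le\Sigma/n$.

**Older switches.** It remains to show that stage 2 is correct when $J_1>M$, outside an event of probability $O(1/n)$. Discard the event that $|N_j|>2a$ for some $M\le j\le J_3$, which has probability $O(n^{-3})$. Also discard

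$$\{J_2-J_1<M\}\cap\big(\{J_3-J_2<2M\}\cup\{J_4-J_3<M\}\big),$$

which has probability at most $3/n$. For large $n$, $\mu\Psi_M(0)>20a$. If $J_2-J_1\ge M$, all three scans stop by age $J_1$ with sign $\sigma_1$.

Otherwise, put $g=J_2-J_1$ and $\beta=\mu(\Psi_M(0)-\Psi_M(g))$. The first two switches contribute

$$\mu\sigma_1\big[\Psi_M(|j-J_1|)-\Psi_M(|j-J_2|)\big]$$

to $U_j$. For $j\le J_1$, this is zero or has sign $\sigma_1$, and at $j=J_1$ it equals $\sigma_1\beta$. Its modulus never exceeds $\beta$, because the weights are positive and decreasing. Consider the scan with threshold $h$.

- If $\beta>h+2a$, it stops by age $J_1$ with sign $\sigma_1$.
- If $\beta\le h-2a$, it raises no alarm before age $J_2+M$. From there to $J_3$, only the third switch contributes. The scan stops with sign $\sigma_3=\sigma_1$.

At most one of the three thresholds lies within $2a$ of $\beta$, so the majority is correct. The total error is $O(m_0/n)$, uniformly over $r$. This completes the proof of Theorem 3. □
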